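# When Is a Realistic Intervention a Correct One? On-Manifold Edits and Stable Block Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

Interventions on learned blocks are usually validated against ground-truth counterfactuals, which real networks do not supply. We show that for additive data, the data manifold alone can validate them. For almost every smooth additive embedding, swapping any learned contribution between two inputs reproduces the true counterfactual for a fixed set of concepts. The root-mean-square error is at most a constant times the distance of the edited activation from the data manifold. The constant is independent of the learned model, which may be discontinuous, overcomplete and inexact. For $D$ continuous latent dimensions, $D+1$ observed dimensions suffice. For sparse or discrete concepts, $2D+1$ suffice, where $D$ counts only simultaneously active dimensions. Both thresholds and the linear rate are sharp. We deduce approximate constructive causal abstractions and guarantees for transferring edits between independently trained models. For Lipschitz additive autoencoders of the correct latent dimension, reconstruction error alone gives these guarantees in the interior of the latent space.

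## 1 Introduction

Many interpretability methods write an activation as a sum of learned contributions and intervene by replacing some of them. Sparse autoencoders (SAEs), block-sparse featurizers, additive autoencoders and distributed alignment search all work this way (Bricken et al., 2023; Fel et al., 2026; Lachapelle et al., 2023; Geiger et al., 2024). The edit is meant to change certain concepts and leave the others alone.

Zaghw et al. (2026) characterize the changes of representation that preserve this meaning, assuming an exact constructive causal abstraction is given. Their experiment suggests a stronger phenomenon. Additive autoencoders that reconstruct only approximately still support accurate interventions, and these interventions transfer between training runs. They verify this using the true generator. They leave open how to recover the abstraction, how to handle approximation, and how to evaluate edits when the generator is unavailable.

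Existing block-identifiability theorems do not settle these questions. They concern exact reconstruction by a smooth, locally invertible decoder of the correct dimension (Lachapelle et al., 2023; Brady et al., 2025; Matthes et al., 2026).

We use a different test: whether the edited activation stays close to the activations that can occur naturally. This test needs no concept labels. It might seem too weak, since an edit could land on a realistic but wrong activation. We prove that generically it is sufficient.

The paper makes three contributions.

1. **Off-manifold error controls counterfactual error.** The bound is linear, uniform over all learned models, and holds at the optimal observed dimension. It allows dependent concepts and any number of concepts in superposition (Theorem 1, Proposition 1).
2. **The abstraction can be recovered and its edits transported.** Small reconstruction and off-manifold errors yield a block-to-concept correspondence, cell maps and maps between models, all with linear error (Corollary 1).
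3. **For additive autoencoders, reconstruction can suffice.** We prove linear stability with one spare observed dimension (Theorem 2). We also give an explicit constant in the off-manifold bound for quadratic concepts, including the generator of Zaghw et al. (Theorem 3).

## 2 Background

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|Y\|=(\mathbb E|Y|^2)^{1/2}$. There are $B$ concepts with joint state $z=(z_1,\dots,z_B)$. For $S\subseteq[B]$, $z_S$ collects the coordinates in $S$. A prime on a random variable denotes its value in an independent copy of the sample.

We first describe the data. The model includes additive decoders and additive mixtures of manifolds (Bhalla et al., 2026).

**Definition 1 (Additive generator).** Concept $b$ takes values in a subset $\Omega_b$ of a Euclidean space. This set is a finite disjoint union of compact connected smooth submanifolds with corners, such as points, cubes and circles. A *sector* is a product of one component of each $\Omega_b$. The state space $\mathcal Z$ is a nonempty union of sectors, and $D$ is their largest dimension. An *additive generator* is
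$$f(z)=\sum_{b=1}^B f_b(z_b)\in\mathbb R^n,$$
with each $f_b$ of class $C^2$. We put $f_S(z_S)=\sum_{b\in S}f_b(z_b)$ and call $M=f(\mathcal Z)$ the *data manifold*. The generator is an *embedding* if it is an injective immersion on $\mathcal Z$.

For example, let each concept be either off or a point of a $d$-dimensional manifold, with at most $k$ concepts active. Then $D=kd$, however large $B$ is.

Next we describe an edit and its two errors.

**Definition 2 (Swap and errors).** Let $z\sim P$. A *contribution* is any square-integrable random vector $a\in\mathbb R^n$ distributed jointly with $z$. Given an independent donor $(z',a')$, its *swap* is $o^a=f(z)+a'-a$. Define
$$\delta(a)=\|\operatorname{dist}(o^a,M)\|,\qquad \operatorname{err}_S(a)=\|o^a-f(z'_S,z_{S^c})\|,\qquad \operatorname{err}(a)=\min_{S\subseteq[B]}\operatorname{err}_S(a).$$
We call $\delta$ the *off-manifold error* and $\operatorname{err}$ the *counterfactual error*.

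The swap is an interchange intervention (Geiger et al., 2021). The counterfactual gives the concepts in $S$ their donor values and holds the others fixed, with one set $S$ serving for all inputs. Evaluating $\operatorname{err}$ requires the generator. In contrast, $\delta$ is bounded above by the root-mean-square distance to the nearest member of any collection of natural activations.

**Definition 3 (Additive featurizer).** An *additive featurizer* has a measurable encoder $E$, giving blocks $x=(x_1,\dots,x_K)=E(f(z))$, and a measurable decoder $G(x)=\sum_lG_l(x_l)$. For $J\subseteq[K]$ its contribution is $a_J=\sum_{l\in J}G_l(x_l)$, assumed square-integrable. Its reconstruction error is $\varepsilon_{\rm rec}=\|G(x)-f(z)\|$.

## 3 From Realistic Edits to Causal Abstractions

### 3.1 Setup

Volume on $\mathcal Z$ means Riemannian volume on each sector, with unit mass on a zero-dimensional sector.

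**Assumption 1.** The law $P$ has a density with respect to volume on $\mathcal Z$, and one of the following holds.

- *Dense regime:* $\mathcal Z$ is one sector, all of whose factors have positive dimension, and $n>D$.
- *General regime:* $\mathcal Z$ is arbitrary and $n>2D$.

The concepts may be dependent, and the support of $P$ need not be connected or a product.

**Definition 4 (Almost every generator).** Fix any additive generator and any $N\ge 2\cdot9^n$. Add to each $f_b$ a polynomial map of degree at most $N$. *Almost every* refers to Lebesgue measure on the coefficients.

Thus an arbitrarily small random perturbation of any generator has the properties below with probability one.

### 3.2 Off-Manifold Error Controls Counterfactual Error

**Theorem 1 (Realistic swaps are correct).** In either regime, almost every generator $f$ has the following property. If $f$ is an embedding, then for every $P$ as in Assumption 1 there is $C=C(f,P)<\infty$ such that
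$$\operatorname{err}(a)\le C\,\delta(a)\qquad\text{for every contribution }a.$$
In the general regime, almost every generator is an embedding.

Appendices B.1–B.3 contain the proof. Swapping among many samples produces a grid of points $a_i+r_j$ near $M$, where $r=f(z)-a$. A generic additive manifold contains large grids only when concept values repeat, and this determines all contributions with $\delta=0$. We then show that the true grids are infinitesimally rigid, which gives the linear rate. Only the generator is ever differentiated.

Whenever true swaps remain in $\mathcal Z$, we also have $\delta\le\operatorname{err}$. In the dense regime, therefore,
$$\delta(a)\le\operatorname{err}(a)\le C\,\delta(a),$$
so the rate cannot be improved. The same holds in the sparse example if $P$ activates at most $k/2$ concepts.

Since $a$ may be random given $z$, the theorem also covers noisy activations $f(z)+\xi$. Using the noisy base in the swap changes either error by at most $\|\xi\|$.

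**Proposition 1 (Sharpness).** The bound of Theorem 1 fails, for a suitable $P$, in each of these cases:

- (a) for every embedding of a cube when $n=D$;
- (b) for an open set of embeddings of some state space, whenever $D<n\le2D$;
- (c) for some embedding of an interval in $\mathbb R^3$ that is sufficiently nonlinear in the sense of Lachapelle et al. (2023).

Part (c) shows why some generators must be excluded. Take the helix $f(z)=(\cos z,\sin z,z)$ with $z$ uniform on $[0,4\pi]$, and let $a=(0,0,2\pi)\mathbf 1\{z>2\pi\}$. The swap moves the base to the donor's turn of the helix. It always stays on $M$, yet it transfers only part of the concept.

Additivity of the edit also matters. With an unrestricted decoder, every bijection of a product state space gives coordinates whose swaps stay on $M$.

### 3.3 Recovering and Transporting the Abstraction

For an additive featurizer, define the label-free error
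$$\varepsilon=\varepsilon_{\rm rec}+\max_{J\subseteq[K]}\delta(a_J).$$
A *$\Lambda$-bounded replacement* for the blocks $J$ is a random code $x_J^\star$ whose law is at most $\Lambda$ times the law of $x_J$. It may depend on the base input. A donor's code has $\Lambda=1$.

**Corollary 1 (Abstraction and transport).** Let $f,P$ be as in Theorem 1, with no concept almost surely constant. There is $C=C(f,P)$ with the following property. Every additive featurizer admits a partition $[B]=S_1\sqcup\dots\sqcup S_K$, with empty parts allowed, and maps $\pi_l$ such that:

- (a) *Blocks compute concepts:* $\sum_l\|\pi_l(x_l)-z_{S_l}\|\le C\varepsilon$.
- (b) *Interventions commute:* let $x_J^\star$ be a $\Lambda$-bounded replacement, and obtain $z^\star$ from $z$ by setting $z_{S_l}$ to $\pi_l(x_l^\star)$ for $l\in J$. Then
$$\|G(x_J^\star,x_{J^c})-f(z^\star)\|\le C\sqrt\Lambda\,\varepsilon.$$
- (c) *Edits transfer:* suppose a second featurizer, with error $\tilde\varepsilon$, has a block assigned the same set $S_l$. For every $\eta>0$ there is a map between these blocks, defined from their centered decoder branches alone, under which every $\Lambda$-bounded replacement of block $l$ decodes within $C\sqrt\Lambda(\varepsilon+\tilde\varepsilon)+\eta$ of $f(z^\star)$ in the norm $\|\cdot\|$.

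**Implication for learned representations.** Take the low-level model to compute $G(x)$ from the blocks, and the high-level model to compute $f(z)$ from the groups $z_{S_l}$. Parts (a) and (b) are the mean-square form of a constructive causal abstraction between them (Beckers and Halpern, 2019; Beckers et al., 2019). The $\pi_l$ are its cell maps, and blocks with $S_l=\emptyset$ are unmapped.

No concept can be split across blocks, and $C$ does not grow with their number or size. A block may hold several whole concepts. If $K=B$ and every block's contribution has standard deviation above $C\varepsilon$, then each holds exactly one.

## 4 Additive Autoencoders

The experiment of Zaghw et al. selects models by reconstruction error alone. The next theorem justifies this kind of selection for generic generators.

**Theorem 2 (Linear stability from reconstruction).** Let $\mathcal Z=\prod_b[0,1]^{d_b}$ with $d_b\ge1$ and $n>D$, and let $f$ be an embedding as in Theorem 1. Suppose the density of $P$ is bounded above and away from zero. Fix $L>0$ and a closed cube $U$ in the interior of $\mathcal Z$, and let $P_U$ be $P$ conditioned on $U$.

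There is $C=C(f,P,U,L)$ such that every additive featurizer with $L$-Lipschitz maps $E:\mathbb R^n\to\mathbb R^D$ and $G:\mathbb R^D\to\mathbb R^n$ satisfies
$$\operatorname{err}(a_J)\le C\varepsilon_{\rm rec}\qquad\text{for all }J.$$
Here $\operatorname{err}$ is computed under $P_U$ and $\varepsilon_{\rm rec}$ under $P$. Hence Corollary 1 holds under $P_U$ with $\varepsilon_{\rm rec}$ in place of $\varepsilon$.

ReLU networks are allowed, and the learned block sizes need not match the true ones. For comparison, the condition of Lachapelle et al. (2023) requires $n\ge D+\sum_bd_b(d_b+1)/2$, and their conclusion requires zero error. For two planar concepts, the required dimension falls from ten to five. Their condition, however, can be checked for a given generator.

A generic theorem need not cover a particular generator. For quadratic concepts we therefore give a checkable condition and an explicit constant.

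**Theorem 3 (Quadratic concepts in superposition).** Let $\mathcal Z$ consist of the states with each $z_b$ in a Euclidean unit ball and at most $k$ nonzero blocks. Put $\varphi(y)=(y,yy^\top)$, $\Phi(z)=(\varphi(z_b))_b$ and $f=A\Phi$, where $A$ is linear on tuples of vectors and symmetric matrices. Suppose
$$\lambda|v|\le|Av|\le\mu|v|\quad\text{whenever $v$ has at most $4k$ nonzero blocks},$$
with $\lambda>0$. For every law on $\mathcal Z$ with $\sigma:=\min_b\|z_b-\mathbb Ez_b\|>0$ and every contribution $a$,
$$\operatorname{err}(a)\le\frac{86\,\mu}{\lambda\sigma}\,\delta(a).$$

The hypothesis is a block restricted isometry condition (Eldar and Mishali, 2009). After rescaling the factors, the generator of Zaghw et al. satisfies it with $B=k=2$.

The factor $1/\sigma$ is necessary. Take $f=\varphi$ with one scalar concept, equal to $\pm1$ with probability $p/2$ each and to $0$ otherwise. The split feature $a=\varphi(z)\mathbf 1\{z>0\}$ leaves the manifold only when $z=-1$ and $z'=1$. As $p\to0$, it has $\delta\asymp p$ and $\operatorname{err}\asymp\sqrt p=\sigma$. Splitting a rare concept is therefore harder to detect by exactly this order.

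## 5 Related Works

**Causal abstractions and realistic interventions.** Zaghw et al. (2026) study the invariance of a given exact abstraction, while Corollary 1 derives an approximate one. Subspace interventions can mislead (Makelov et al., 2024), and unrestricted alignment maps can make abstraction vacuous (Sutter et al., 2025). Grant et al. (2026) show that common interventions leave the natural distribution, and that coordinate patching must do so for most manifolds. Besserve et al. (2020) define modularity through counterfactuals that stay in a generator's image. Theorem 1 shows when such realism identifies the true concepts.

**Block identifiability.** Brady et al. (2025) and Matthes et al. (2026) extend the theorem of Lachapelle et al. (2023), using independence conditions on derivatives and exact fits. Wiedemer et al. (2024) recombine slots in a consistency loss to obtain compositional generalization. Their identifiability comes from separate conditions on the decoder. Ahuja et al. (2023) use product supports with polynomial decoders. Choi and Breiding (2026) prove generic uniqueness of the decomposition of a point over a given dictionary of manifolds. Here the learned dictionary is arbitrary.

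**Approximate identifiability.** Stability results exist for linear sparse coding (Garfinkle and Hillar, 2019), SAEs under restricted isometry conditions (Nelson et al., 2026), nearly polynomial generators (Ahuja et al., 2023) and nearly isometric mixing (Buchholz and Schölkopf, 2024). We know of no earlier linear bound for nonparametric additive generators.

**Geometric antecedents.** Hypersurfaces with two decompositions into sums of curves go back to Lie and Wirtinger (see Little, 1983). Our notion of genericity and the basic parameter count follow Sauer et al. (1991). Alon et al. (2025) use a related count to exclude configurations on typical norm spheres. Proving generic rigidity from one rigid configuration is standard for frameworks (Asimow and Roth, 1978).

## 6 Discussion

**Limitations.** The results concern population errors for additive generators on compact state spaces. The constants in Theorems 1 and 2 come from compactness and may be large. The constant in Theorem 3 is explicit, but too loose to predict the numerical errors reported by Zaghw et al. The guarantees concern whole concepts. They do not name them, recover a causal graph among them, or justify a rule for steering one attribute inside a block.

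**Future work.** Effective constants for random smooth dictionaries would turn Theorem 1 into a numerical certificate. It is also open whether a similar bound holds for decoders with occlusion or other interactions between blocks.

**Conclusion.** For generic additive data, a swap that stays near the data manifold is comparably close to a true counterfactual. Together with accurate reconstruction, this gives learned blocks a causal interpretation that is stable and transfers between models.

# Supplementary Materials

## A Terminology

The proofs use the following additional terms. The constant $C$ may change from line to line, but never depends on the learned model.

| Term | Meaning |
|---|---|
| $T$-sector | A product of one component of $\Omega_b$ for each $b\in T$ |
| $\mathsf T(w)$ | Image of the differential of $f_T$ at a point $w$ of a $T$-sector |
| Continuous coordinate | A coordinate lying in a component of positive dimension |
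| $\mathcal Z_S$, $M_S$ | Projection of $\mathcal Z$ to the coordinates $S$, and its image under $f_S$ |
| $d_S$ | Dimension of $\mathcal Z_S$ in the dense regime |
| Admissible $S$ | $(z_S,z'_{S^c})\in\mathcal Z$ for all $z,z'\in\operatorname{supp}P$ |
| Parallelogram | $(v^1,\dots,v^4)\in\mathcal Z^4$ with $f(v^1)+f(v^2)=f(v^3)+f(v^4)$ |
| Trivial quadruple | $\{v^1_c,v^2_c\}=\{v^3_c,v^4_c\}$ as multisets for every concept $c$ |

## B Proofs

### B.1 Generic generators

We use two elementary facts.

*Interpolation.* The perturbation can prescribe the values and first derivatives of each $f_b$ at up to $9^n$ distinct points $y_i$. To do so, use affine multiples of $\prod_{j\ne i}|y-y_j|^2$. No argument below needs more points.

*Counting.* Let $F(\theta,f)\in\mathbb R^s$ be $C^1$ and affine in the coefficients of $f$, with $\theta$ ranging over finitely many manifolds of dimension less than $s$. For almost every $f$, there is no $\theta$ such that $F(\theta,f)=0$ and $F(\theta,\cdot)$ is onto. Indeed, these zeros form manifolds of dimension less than the number of coefficients, so their projection is null. Corners are handled by splitting into faces.

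The exceptional sets to which we apply Fubini's theorem are $\sigma$-compact, hence measurable.

**Lemma 1.** In either regime, almost every $f$ has the following properties.

- **(G1)** Let $m=2n+1$. There is no $m\times m$ array $f(z^{ij})=a_i+r_j$, with $z^{ij}\in\mathcal Z$, in which some concept takes $m^2$ distinct values.
- **(G2)** Suppose $f$ is an embedding. Let $W$ be a $T$-sector and $v\in\mathbb R^n$. For almost every $w\in W$, if $f_T(w)+v=f(\tilde z)$ with $\tilde z\in\mathcal Z$, then $\tilde z$ shares every continuous coordinate of $w$.
- **(G3)** Let $W$ be a $T$-sector, $V$ a subspace with $\dim V+\dim W<n$, and $u\notin V$. Then $u\notin V+\mathsf T(w)$ for almost every $w\in W$.
- **(G4)** There is $m\ge2$ such that the following holds for every $S$. For almost every $(z^1,\dots,z^m)\in\mathcal Z^m$ with all $z^{ij}:=(z^i_S,z^j_{S^c})\in\mathcal Z$, the conditions $u_i-u_j\in\mathsf T(z^{ij})$ for all $i,j$ force $u_1=\dots=u_m$.
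- **(G5)** If $P$ has a density and no almost surely constant concept, then $\sum_b\nu_bf_b(z_b)$ is not almost surely constant for any nonzero $\nu\in\mathbb Z^B$.

In the general regime, the following also holds.

- **(G6)** Each $f_S$ embeds $\mathcal Z_S$. Moreover:
  - (i) a parallelogram is trivial if $v^1=v^2$ and each continuous coordinate of $v^1$ is shared by $v^3$ or $v^4$;
  - (ii) for almost every $(z^1,\dots,z^4)$, a parallelogram is trivial if $v^1_c,v^2_c\in\{z^1_c,\dots,z^4_c\}$ for all $c$.

*Proof.* **(G1).** There are $nm^2$ equations and at most $Dm^2+2mn<nm^2$ parameters. The distinct values of one concept make the equations onto in the coefficients. Apply counting.

**(G2).** Fix a continuous coordinate $c$ of $W$. Put $m=n+1$ and fix $w^1,\dots,w^m$ with distinct $c$-coordinates. Consider
$$f_T(w^j)+v=f(\tilde z^j),\qquad \tilde z^j_c\notin\{w^1_c,\dots,w^m_c\},\qquad j=1,\dots,m.$$
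These $mn$ equations are onto, because the values $f_c(w^j_c)$ can be varied independently of all other terms. The unknowns $v,\tilde z^j$ have dimension at most $n+mD<mn$. By counting and Fubini, for almost every $f$, almost every tuple admits no solution.

Suppose (G2) failed at coordinate $c$ for some $v$, on a set of positive volume. Draw the $w^j$ independently and uniformly from that set. Each $\tilde z^j$ is a function of $w^j$, and $\tilde z^j_c\ne w^j_c$. For $i\neq j$, the variable $w^i_c$ is nonatomic and independent of $\tilde z^j_c$, so they differ almost surely. Thus almost every such tuple admits a solution, a contradiction.

**(G3).** Let $q=\dim W$; the case $q=0$ is trivial. Let $\chi(w)\in\bigwedge^q\mathbb R^n$ be the wedge of the columns of $Df_T(w)$ in any tangent basis. Decomposable vectors span $\bigwedge^q\mathbb R^n$, so the determinant of $\binom nq$ such wedges is a nonzero polynomial in their columns. By interpolation and Fubini, for almost every $f$, almost every tuple of $\binom nq$ points gives a basis. Hence $\chi(w)$ lies in any given proper subspace only on a null set.

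Let $\omega$ be the wedge of a basis of $V$. The linear map $\chi\mapsto u\wedge\omega\wedge\chi$ is nonzero because $1+\dim V+q\le n$. It vanishes on $\chi(w)$ whenever $u\in V+\mathsf T(w)$, so this happens only on a null set.

**(G4).** In the general regime take $m=2$. For almost every pair, the at most $2D$ columns spanning $\mathsf T(z^{12})$ and $\mathsf T(z^{21})$ can be prescribed freely. They are therefore independent for almost every $f$. The vector $u_1-u_2$ lies in both spaces, so it vanishes. Apply Fubini.

In the dense regime take $m=3^n+n$, $p=d_S$ and $q=d_{S^c}$. Put $X_i=Df_S(z^i_S)$ and $Y_i=Df_{S^c}(z^i_{S^c})$. Identifying a matrix with the wedge of its columns, the conditions imply
$$(u_i-u_j)\wedge X_i\wedge Y_j=0\qquad\text{for all }i,j.\tag{1}$$
This linear system has coefficients polynomial in the matrices, and constant families always solve it. It suffices to find one choice of matrices with no other solutions. A minor of size $(m-1)n$ is then a nonzero polynomial, and interpolation and Fubini finish the proof.

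For each $k\le n$, choose the columns of $X_k,Y_k$ in general position in $H_k=\{v:v_k=0\}$, which has dimension at least $p+q$. For the remaining $3^n$ indices use coordinate matrices $(X_i,Y_i)=(e_I,e_J)$. Let every pair of disjoint sets with $|I|=p$ and $|J|=q$ occur.

Fix such an index $i$ and any $k\le n$. Either $k\notin I$ or $k\notin J$. Accordingly, $[X_i\ Y_k]$ or $[X_k\ Y_i]$ has independent columns in $H_k$, and (1) gives $u_i-u_k\in H_k$. Every coordinate of $u_i$ is thus independent of $i>n$, so these vectors equal a common $t$.

Now let $v=u_k-t$ with $k\le n$. If $v\notin\operatorname{im}X_k$, then $v\wedge X_k\wedge e_J\ne0$ for some $J$ of size $q$, because $p+1+q\le n$. This contradicts (1). Thus $v\in\operatorname{im}X_k$, and likewise $v\in\operatorname{im}Y_k$. So $v=0$.

**(G5).** Fix $\nu$ and $c$ with $\nu_c\ne0$. For a pair with $z_c\ne z'_c$, the sum $\sum_b\nu_b(f_b(z_b)-f_b(z'_b))$ is nonzero for almost every $f$. Apply Fubini, and note that such pairs have positive probability.

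**(G6).** Apply counting to $f_S(w)-f_S(\tilde w)$ on distinct pairs, and to the differential on unit tangent vectors. Both parameter spaces have dimension at most $2D<n$, so $f_S$ is an embedding.

For a nontrivial quadruple, some concept value has nonzero net multiplicity in $f(v^1)+f(v^2)-f(v^3)-f(v^4)$, so this expression is onto. In (i), $v^1$ is determined by $(v^3,v^4)$ and finitely many discrete choices. In (ii), for fixed $z^1,\dots,z^4$, there are finitely many choices of $(v^1,v^2)$. Each case has at most $2D$ parameters. Apply counting, followed by Fubini in (ii). ∎

For the rest of B.2–B.3, fix an embedding $f$ with these properties and a law $P$ as in Assumption 1.

### B.2 Exactly realistic swaps

**Lemma 2.** If $\delta(a)=0$, then $a=f_S(z_S)+t$ almost surely, for some admissible $S$ and constant $t$.

*Proof.* Put $r=f(z)-a$, and let $\mathcal A,\mathcal R$ be the supports of $a,r$. Since $a'+r\in M$ almost surely and $M$ is closed, $\mathcal A+\mathcal R\subseteq M$. The map
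$$\zeta(x,y)=f^{-1}(x+y)$$
is continuous on $\mathcal A\times\mathcal R$, and $z=\zeta(a,r)$.

**General regime.** Take four independent samples $(z^i,a_i,r_i)$ and put $z^{ij}=\zeta(a_i,r_j)$. The quadruple $(z^i,z^j,z^{ij},z^{ji})$ is a parallelogram. By (G6)(ii), almost surely each coordinate of $z^{ij}$ comes from $z^i$ or $z^j$.

A second application shows that $(z^{13},z^{24},z^{14},z^{23})$ is almost surely trivial. Triviality is a closed condition, and $a_1,a_2,r_3,r_4$ are independent. Hence, as multisets,
$$\{\zeta_c(x,y),\zeta_c(\tilde x,\tilde y)\}=\{\zeta_c(x,\tilde y),\zeta_c(\tilde x,y)\}$$
for all $c$, all $x,\tilde x\in\mathcal A$ and all $y,\tilde y\in\mathcal R$.

Suppose $\zeta_c(x,\cdot)$ is nonconstant for some $x$. Given $y$, choose $\tilde y$ with $\zeta_c(x,\tilde y)\ne\zeta_c(x,y)$. The identity gives $\zeta_c(\tilde x,y)=\zeta_c(x,y)$ for every $\tilde x$. So each $\zeta_c$ depends on at most one argument.

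Let $S$ contain the coordinates that do not depend on $y$. In
$$x-f_S(\zeta_S)=f_{S^c}(\zeta_{S^c})-y,$$
the left side depends only on $x$ and the right side only on $y$. Both equal a constant $t$. Finally, $(z_S,z'_{S^c})=\zeta(a,r')\in\mathcal Z$ almost surely, so $S$ is admissible because $\mathcal Z$ is closed.

**Dense regime.** Here every $S$ is admissible.

*Step 1: a structured piece.* We claim that for any probability measures $\alpha$ on $\mathcal A$ and $\beta$ on $\mathcal R$, there are $T,s$ with
$$\alpha(M_T+s)>0,\qquad\beta(M_{T^c}-s)>0.\tag{2}$$

Call $c$ *row-repeated* at $(x,y)$ if $\zeta_c(x,y)$ is an atom of the law of $\zeta_c(x,\cdot)$ under $\beta$. Define *column-repeated* in the same way using $\zeta_c(\cdot,y)$ and $\alpha$. Let $F_c$ be the set of pairs where neither holds, and suppose it has product measure $\theta>0$.

Draw $x_1,\dots,x_m\sim\alpha$ and $y_1,\dots,y_m\sim\beta$ independently, with $m=2n+1$. Two applications of Jensen's inequality show that all $m^2$ pairs lie in $F_c$ with probability at least $\theta^{m^2}$. On this event, the values $\zeta_c(x_i,y_j)$ are almost surely distinct. Within a row or column, this follows from the definition of $F_c$. Pairs sharing neither are independent, and each set $F_c\cap\{\zeta_c=v\}$ is null because all its row sections are null. This contradicts (G1).

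Thus at almost every pair, every concept is row-repeated or column-repeated. Let $T$ be the set of row-repeated concepts. For fixed $x$ and $T$, the value $\zeta_T(x,y)$ then lies in a countable set. Discarding a null set of pairs, it is an atom of the joint law of $\zeta_T(x,\cdot)$. Similarly, $\zeta_{T^c}(x,y)$ is an atom of the law of $\zeta_{T^c}(\cdot,y)$.

Fix one remaining pair and put
$$s=x-f_T(\zeta_T(x,y))=f_{T^c}(\zeta_{T^c}(x,y))-y.$$
Every $\tilde y$ with $\zeta_T(x,\tilde y)=\zeta_T(x,y)$ lies in $M_{T^c}-s$. Every $\tilde x$ with $\zeta_{T^c}(\tilde x,y)=\zeta_{T^c}(x,y)$ lies in $M_T+s$. This proves (2).

*Step 2: a minimal piece.* Among events of positive probability of the form
$$\mathcal E=\{a\in M_S+t,\ r\in M_R+\tilde t\},\qquad S,R\subseteq[B],$$
choose one minimizing $d_S+d_R$. Such events exist with $S=R=[B]$. Apply (2) to the laws of $a$ and $r$ conditioned on $\mathcal E$. Minimality gives $d_T\ge d_S$ and $d_{T^c}\ge d_R$, so $d_S+d_R\le D$.

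Condition on $\mathcal E$, and write $a=f_S(v)+t$ and $r=f_R(w)+\tilde t$. The state $z$ has a density and is a Lipschitz function of $(v,w)$. Lipschitz maps preserve sets of zero $D$-dimensional Hausdorff measure. Hence $d_S+d_R=D$ and $(v,w)$ has a density.

*Step 3: extension to the whole distribution.* By (G2) and continuity, for all $v,w$ in their respective conditional supports and all $x\in\mathcal A$, $y\in\mathcal R$,
$$\zeta_S(f_S(v)+t,\,y)=v,\qquad\zeta_R(x,\,f_R(w)+\tilde t)=w.\tag{3}$$
If $c\in S\cap R$, then $v_c=w_c$ for all such $v,w$. This is impossible because $v_c$ is nonatomic. The dimensions now force $R=S^c$.

Equation (3) gives $\mathcal R\subseteq M_{S^c}-t$ and $\mathcal A\subseteq M_S-\tilde t$. It also gives $\zeta(f_S(v)+t,f_{S^c}(w)+\tilde t)=(v,w)$, so $\tilde t=-t$. Therefore, without conditioning, $a-t\in M_S$ and $r+t\in M_{S^c}$ almost surely. Their sum is $f(z)$, and injectivity yields $a-t=f_S(z_S)$. ∎

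### B.3 The linear rate

The inverse of $f$ is Lipschitz on $M$, and a nearest point of $M$ to $f(z)+u$ lies within $2|u|$ of $f(z)$. Taylor's theorem and compactness therefore give $C_0>0$ with
$$\operatorname{dist}(u,\mathsf T(z))\le\operatorname{dist}(f(z)+u,M)+C_0|u|^2\tag{4}$$
for all $z\in\mathcal Z$ and $u\in\mathbb R^n$.

The next lemma says that a random partner detects any displacement.

**Lemma 3.** For admissible $S$, put
$$h(z,u,z')=\operatorname{dist}(f(z_S,z'_{S^c})+u,M)+\operatorname{dist}(f(z'_S,z_{S^c})-u,M).$$
There is $\gamma>0$ such that $\Pr_{z'\sim P}[h(z,u,z')\ge\gamma|u|]\ge\gamma$ for all $z\in\operatorname{supp}P$ and $u\in\mathbb R^n$.

*Proof.* Otherwise there are $z^k$ and $u_k\ne0$ with $h(z^k,u_k,z')/|u_k|\to0$ in probability. The $u_k$ are bounded, because $h\ge|u_k|-\operatorname{diam}M$. Pass to a subsequence on which the convergence is almost sure, $z^k\to z$, $u_k\to u$ and $u_k/|u_k|\to\hat u$. The sector containing $z$ is open in $\mathcal Z$, so it has positive probability. Restrict $z'$ to this sector.

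Suppose $u=0$. By (4), $\hat u\in\mathsf T(z_S)+\mathsf T(z'_{S^c})$ for a set of $z'_{S^c}$ of positive volume. By (G3), $\hat u\in\mathsf T(z_S)$. Symmetrically, $\hat u\in\mathsf T(z_{S^c})$. This is impossible for a unit vector, since $f$ is an immersion.

Suppose $u\ne0$. Then $f(z_S,z'_{S^c})+u=f(\tilde z)$ for some $\tilde z\in\mathcal Z$, almost surely. By (G2), we can choose $z'$ so that $\tilde z$ shares the continuous coordinates of $z'_{S^c}$. Replace these coordinates on both sides by those of $z$. The other coordinates of $z'_{S^c}$ already agree with $z$, and $\tilde z$ stays in its sector. We obtain $f(z)+u=f(v)$, where $v\in\mathcal Z$ shares the continuous coordinates of $z_{S^c}$. Symmetrically, $f(z)-u=f(w)$, where $w\in\mathcal Z$ shares those of $z_S$.

In the general regime, (G6)(i) gives $v=z$. In the dense regime, $f(v_S,w_{S^c})=f(v)+f(w)-f(z)=f(z)$, so again $v=z$. Thus $u=0$, a contradiction. ∎

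**Lemma 4.** For admissible $S$, there are $\eta_0,C>0$ with the following property. If $a=f_S(z_S)+u$ and $\Pr[|u|>\eta_0]\le\eta_0$, then $\operatorname{err}_S(a)\le C\delta(a)$.

*Proof.* Write $\delta=\delta(a)$ and $\eta=\gamma/6$. Take $m$ independent copies $(z^i,u_i)$, with $m$ and $z^{ij}$ as in (G4). Put
$$e_{ij}=\operatorname{dist}(f(z^{ij})+u_i-u_j,M).$$
Then $e_{ii}=0$, and $\|e_{ij}\|=\delta$ for $i\ne j$.

*Step 1: most samples have nearly the same displacement.* By (G4) and equivalence of norms, there is $\kappa=\kappa(f,P)$ such that, with probability at least $1-\eta$,
$$\max_{i,j}|v_i-v_j|\le\kappa\max_{i,j}\operatorname{dist}(v_i-v_j,\mathsf T(z^{ij}))\quad\text{for all }v_1,\dots,v_m.$$
Choose $\eta_0=\min\{\eta/m,\,1/(4\kappa C_0)\}$. With probability at least $1-\eta$, all $|u_i|\le\eta_0$. By Markov's inequality, with probability at least $1-\eta$, all $e_{ij}\le m^2\delta/\eta$.

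On these three events, $\Delta=\max_{i,j}|u_i-u_j|$ is at most $2\eta_0$, and (4) gives
$$\Delta\le\kappa m^2\delta/\eta+\kappa C_0\Delta^2\le\kappa m^2\delta/\eta+\Delta/2.$$
Hence $\Pr[|u_1-u_2|\le C_1\delta]\ge1-\gamma/2$, where $C_1=2\kappa m^2/\eta$. By Fubini, some constant $t$ satisfies $\Pr[|u-t|\le C_1\delta]\ge1-\gamma/2$.

*Step 2: these samples control the rest.* Condition on $(z^1,u_1)$ and apply Lemma 3 to $u_1-t$. With conditional probability at least $\gamma/2$, both its conclusion and $|u_2-t|\le C_1\delta$ hold. In that case
$$\gamma|u_1-t|\le h(z^1,u_1-t,z^2)\le e_{12}+e_{21}+2C_1\delta.$$
Squaring and integrating gives $(\gamma^3/2)\|u-t\|^2\le(2+2C_1)^2\delta^2$. Finally, $\operatorname{err}_S(a)=\|u'-u\|\le2\|u-t\|$. ∎

*Proof of Theorem 1.* Both errors are unchanged by adding a constant to $a$, and
$$\operatorname{err}(a)\le\operatorname{err}_\emptyset(a)=\|a'-a\|\le\operatorname{diam}M+\delta(a).\tag{5}$$
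Suppose there were centered contributions $a_k$ with $\operatorname{err}(a_k)>k\,\delta(a_k)$. By (5), $\delta(a_k)\to0$ and the $a_k$ are bounded in $L^2$. Along a subsequence, $(z,a_k)$ converges in law to some $(z,a)$ with $z\sim P$. The portmanteau theorem, applied to two independent copies, gives $\delta(a)=0$.

By Lemma 2, $a=f_S(z_S)+t$ for an admissible $S$. Therefore $a_k-t-f_S(z_S)\to0$ in probability. Lemma 4 applies to $a_k-t$ for all large $k$, with a fixed constant. This is a contradiction. The last assertion of the theorem is part of (G6). ∎

### B.4 Sharpness

*Proof of Proposition 1.* (a) Let $P$ be uniform on a closed interior ball. Its image lies in the interior of $M$. Every nonconstant $a$ of sufficiently small supremum norm has $\delta(a)=0$ and $\operatorname{err}(a)>0$.

(b) Take one concept whose values are two isolated points $p_0,p_1$ and two $D$-cubes. Let $P$ be uniform on the two points. Choose an embedding that is affine on the cubes, with their tangent spaces together spanning $\mathbb R^n$ and the images of their centers summing to $f(p_0)+f(p_1)$.

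By the implicit function theorem, every $C^1$-nearby embedding has points $v,w$ in the two cubes with $f(v)+f(w)=f(p_0)+f(p_1)$. Set $a(p_0)=0$ and $a(p_1)=f(v)-f(p_0)$. The nontrivial swaps are $f(v)$ and $f(w)$, so $\delta(a)=0$. Every true counterfactual is $f(p_0)$ or $f(p_1)$, so $\operatorname{err}(a)>0$.

(c) Use the helix of §3.2. Its first and second derivatives are everywhere independent, which is sufficient nonlinearity for one scalar block. It has $\delta(a)=0$. Neither $a$ nor $f(z)-a$ is constant, so $\operatorname{err}(a)>0$. ∎

### B.5 Abstraction and transport

*Proof of Corollary 1.* A bar denotes centering, so $\operatorname{err}_S(a)=\sqrt2\,\|\bar a-\bar f_S\|$. We write $a_l$ for $a_{\{l\}}$.

*Step 1: the partition.* Theorem 1 gives, for each $J$, a set $S(J)$ with
$$\|\bar a_J-\bar f_{S(J)}\|\le C\varepsilon.\tag{6}$$
By (G5), the norms $\|\sum_b\nu_b\bar f_b\|$ have a positive minimum over nonzero $\nu\in\{-2,\dots,2\}^B$. For disjoint $I,J$ we have $\bar a_{I\cup J}=\bar a_I+\bar a_J$, and also $\|\bar a_{[K]}-\bar f\|\le\varepsilon$. For $\varepsilon$ below a threshold depending only on $f,P$, it follows that
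$$\mathbf 1_{S(I\cup J)}=\mathbf 1_{S(I)}+\mathbf 1_{S(J)},\qquad S([K])=[B].$$
Thus the sets $S_l=S(\{l\})$ partition $[B]$, and $S(J)=\bigcup_{l\in J}S_l$. Above the threshold, (5) shows that any partition satisfies (6) with a larger $C$.

*Step 2: the cell maps.* Put $t_l=\mathbb Ea_l-\mathbb Ef_{S_l}(z_{S_l})$, so $|\sum_lt_l|\le\varepsilon$. Let $\pi_l(y)$ be a measurable minimizer of $|G_l(y)-t_l-f_{S_l}(w)|$ over $w\in\mathcal Z_{S_l}$. Then
$$|f_{S_l}(\pi_l(x_l))-f_{S_l}(z_{S_l})|\le2|\bar a_l-\bar f_{S_l}|.\tag{7}$$
Each $f_{S_l}$ has a Lipschitz inverse, and at most $B$ parts are nonempty. This proves (a).

*Step 3: interventions.* Put $q_l(y)=G_l(y)-t_l-f_{S_l}(\pi_l(y))$. By (6), and (7) for the nonempty parts, $\|\sum_{l\in J}q_l(x_l)\|\le C\varepsilon$. A $\Lambda$-bounded replacement increases this norm by a factor of at most $\sqrt\Lambda$. Part (b) follows from
$$G(x_J^\star,x_{J^c})-f(z^\star)=\sum_{l\in J}q_l(x_l^\star)+\bigl(\bar a_{J^c}-\bar f_{S(J^c)}\bigr)+\sum_lt_l.$$

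*Step 4: transport.* Let $H,\tilde H$ be the two decoder branches minus their mean contributions, and index both blocks by $l$. Put $d(y)=\inf_{\tilde y}|\tilde H(\tilde y)-H(y)|$. A countable dense subset of the range of $\tilde H$ gives a measurable map $\Gamma$ with
$$|\tilde H(\Gamma(y))-H(y)|\le d(y)+\eta.$$
By (6), $\|d(x_l)\|\le\|\tilde H(\tilde x_l)-H(x_l)\|\le C(\varepsilon+\tilde\varepsilon)$. The two edited outputs differ by
$$[\tilde H(\Gamma(x_l^\star))-H(x_l^\star)]-[\tilde H(\tilde x_l)-H(x_l)]+[\tilde G(\tilde x)-G(x)].$$
This has norm at most $C\sqrt\Lambda(\varepsilon+\tilde\varepsilon)+\eta$. Combining with (b) proves (c). ∎

### B.6 Stability from reconstruction

*Proof of Theorem 2.* Write $\varepsilon=\varepsilon_{\rm rec}$, $e=E\circ f$ and $\xi(z)=|G(e(z))-f(z)|$. Then $\int\xi^2\,dz\le C\varepsilon^2$. Since $\xi$ has a bounded Lipschitz constant, $\sup\xi\to0$ as $\varepsilon\to0$, uniformly over the models. The errors $\operatorname{err}(a_J)$ are uniformly bounded, so we may assume that $\varepsilon$ is small.

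Extend $f^{-1}$ to a Lipschitz map on $\mathbb R^n$, and put $\psi=f^{-1}\circ G$. Then
$$|\psi(e(z))-z|\le C\xi(z).\tag{8}$$
Let $L_1$ bound the Lipschitz constants of $e$ and $\psi$. Choose $\rho>0$ so that closed balls of radius $\rho$ centered in $U$ lie in $\mathcal Z$. Fix $z_0\in U$.

*Step 1: the codes fill a ball.* For small $\varepsilon$, (8) shows that points at distance $\rho$ have codes at distance at least $\rho_1:=\rho/(2L_1)$. Hence the homotopy
$$H_s(v)=e\Bigl(z_0+\frac v{1+s}\Bigr)-e\Bigl(z_0-\frac{sv}{1+s}\Bigr),\qquad 0\le s\le1,$$
has norm at least $\rho_1$ on $|v|=\rho$. The map $H_1$ is odd, so its degree is odd by Borsuk's theorem. Thus $H_0$ has nonzero degree, and $e(\mathcal Z)$ contains the open ball $Q$ of radius $\rho_1$ about $e(z_0)$.

Put $g(x)=\operatorname{dist}(G(x),M)$. Since $g\circ e\le\xi$, the area formula gives
$$\int_Qg^2\,dx\le L_1^D\int\xi^2\,dz\le C\varepsilon^2.\tag{9}$$

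*Step 2: nearby codes with bounded density.* Fix a positive $\rho_2<\min\{\rho/2,\rho_1/(4L_1)\}$. Let $W$ be the open ball of radius $\rho_2$ about $z_0$, and let $z\sim P_W$. For small $\varepsilon$, the map $y\mapsto z+y-\psi(e(y))$ sends the closed ball of radius $\rho_2$ about $z$ into itself. Brouwer's theorem gives $\tilde z$ in that ball with $\psi(e(\tilde z))=z$. Choose the lexicographically least such point, which is measurable in $z$, and put $\tilde x=e(\tilde z)$.

Both $\tilde z$ and $\tilde x$ have uniformly bounded densities, because $z$ is a Lipschitz image of each. For example,
$$\Pr[\tilde x\in Y]\le\Pr[z\in\psi(Y)]\le C\operatorname{vol}(Y).$$
By (8),
$$\|\tilde x-e(z)\|\le L_1\|\tilde z-z\|\le C\|\xi(\tilde z)\|\le C\varepsilon.$$

*Step 3: local swaps are realistic.* The code $\tilde x$ lies within $\rho_1/2$ of $e(z_0)$. Its marginals therefore have bounded densities, and $(\tilde x'_J,\tilde x_{J^c})$ has a bounded density supported in $Q$. By (9), $\|g(\tilde x'_J,\tilde x_{J^c})\|\le C\varepsilon$.

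Since $g$ is Lipschitz, the same bound holds for $(e_J(z'),e_{J^c}(z))$. The swap $o^{a_J}$ is at distance $\xi(z)$ from the decoding of this code. Hence $\delta(a_J)\le C\varepsilon$ under $P_W$. Theorem 1 gives $S_W,t_W$ with
$$\|a_J-f_{S_W}-t_W\|_{L^2(W)}\le C\varepsilon.$$

*Step 4: gluing.* Cover $U$ by finitely many such balls, chosen independently of the model. Their overlap graph is connected. On an overlap, $f_S-f_T$ is nonconstant whenever $S\ne T$, because $f$ is an immersion. For small $\varepsilon$, overlapping balls therefore have the same set $S_W$, and their constants $t_W$ differ by at most $C\varepsilon$. One pair $S,t$ thus works on all of $U$, which gives $\operatorname{err}_S(a_J)\le C\varepsilon$ under $P_U$. The last assertion follows from $\delta\le\operatorname{err}$. ∎

### B.7 Quadratic concepts

*Proof of Theorem 3.* Write $\delta=\delta(a)$ and $r=f(z)-a$. Let $\zeta(y)\in\mathcal Z$ be a measurable minimizer of $|f(\cdot)-y|$, and put $\hat z=\zeta(a'+r)$.

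*Step 1: separating the concepts.* Take a third independent sample with remainder $r_0$. The vector
$$v=\Phi(z)+\Phi(\zeta(a'+r_0))-\Phi(\zeta(a+r_0))-\Phi(\hat z)$$
has at most $4k$ nonzero blocks. Since $f(z)+(a'+r_0)-(a+r_0)-(a'+r)=0$, we have $\|Av\|\le3\delta$.

Put $\Psi(y)=\mathbb E\,\Phi(\zeta(y+r_0))$. Averaging over $r_0$ shows that
$$w=\Phi(z)+\Psi(a')-\Psi(a)-\Phi(\hat z)\quad\text{satisfies}\quad\|w\|\le3\delta/\lambda.$$

*Step 2: one concept.* Fix $b$. Write $X=z_b$, $\Psi_b(a)=(g,\Gamma)$ and $w_b=(w^{(1)},w^{(2)})$. Put $h=X-g$, $p=g'-g$ and $q=h'-h$. Then $X'=X+p+q$ and $X+p-\hat z_b=w^{(1)}$. Since $|g|\le1$, we have $|X+p|\le3$, and so
$$\bigl|(X+p)(X+p)^\top-XX^\top-\Gamma'+\Gamma\bigr|\le4|w^{(1)}|+|w^{(2)}|\le\sqrt{17}\,|w_b|.$$
Add the matrix on the left to its version with base and donor exchanged. The sum is $-(pq^\top+qp^\top)$, so
$$2\,\mathbb E|p|^2|q|^2\le\|pq^\top+qp^\top\|^2\le68\|w_b\|^2.$$
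With bars denoting centering, independence of the two samples gives
$$\mathbb E|p|^2|q|^2=2\,\mathbb E|\bar g|^2|\bar h|^2+2\|\bar g\|^2\|\bar h\|^2+4\,|\mathbb E\,\bar g\bar h^\top|^2\ge2\|\bar g\|^2\|\bar h\|^2.$$
Hence $\|\bar g\|\,\|\bar h\|\le\sqrt{17}\,\|w_b\|$. Because $\|\bar g\|+\|\bar h\|\ge\sigma$, the smaller factor is at most $2\sqrt{17}\,\|w_b\|/\sigma$.

*Step 3: the counterfactual.* Put $b\in S$ when $\|\bar h\|\le\|\bar g\|$, and let $z^\star=(z'_S,z_{S^c})$. We have $\hat z_b-X=p-w^{(1)}$ and $\hat z_b-X'=-q-w^{(1)}$. Since $\|p\|=\sqrt2\|\bar g\|$, $\|q\|=\sqrt2\|\bar h\|$ and $\sigma\le1$,
$$\|\hat z_b-z_b^\star\|\le(1+2\sqrt{34})\,\|w_b\|/\sigma.$$
The map $\varphi$ is $\sqrt5$-Lipschitz on the unit ball. Summing squares over $b$ gives
$$\|\Phi(\hat z)-\Phi(z^\star)\|\le\frac{3\sqrt5\,(1+2\sqrt{34})}{\lambda\sigma}\,\delta\le\frac{85\,\delta}{\lambda\sigma}.$$
This difference has at most $3k$ nonzero blocks, and $\|o^a-f(\hat z)\|=\delta$. Therefore
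$$\operatorname{err}_S(a)\le\delta+\frac{85\,\mu\,\delta}{\lambda\sigma}\le\frac{86\,\mu}{\lambda\sigma}\,\delta.\qquad∎$$
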